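\documentclass[letterpaper, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\expt{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\mc{\mathcal}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand\oprocend{\hfill$\square$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{On Random Walks and Individual Regret\\ in Distributed Cooperative Multiarmed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the location of an agent affects its regret when a network of agents faces a multiarmed bandit (MAB) problem and shares information by running consensus. We design a sampling rule that uses neither the horizon, nor the size of the network, nor its spectrum. For $N$ arms and horizon $T$, we prove that the worst-case regret of each agent $k$ under this rule is of order $N+\sqrt{Ng_k(T)}$, up to a factor $\ln^{3/2}N$. Here $g_k(T)$ is the expected number of meetings of two independent $T$-step random walks started at $k$. Thus, after the network has mixed, location enters through information centrality, and on an infinite network regret is bounded exactly when the walk is transient. We also show that a second-order linear consensus update removes the effect of location. With $M$ agents on any connected graph, it gives every agent regret $O(N+\sqrt{NT\ln N/M})$.
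\end{abstract}

\section{Introduction}

Local averaging is one of the simplest ways for a group to pool what its members observe. It needs no identities, routing or leader, and it serves as a model of both sensor networks and social learning. Its benefit is uneven, because an agent at the margin of a network hears mostly its own noise.

When the group also chooses what to observe, it faces the \emph{explore-exploit} tradeoff, for which the MAB problem is the standard model~\cite{LR85,ACF02}. Landgren, Srivastava and Leonard~\cite{LSL16} combined running consensus~\cite{BMM08} with upper confidence bounds (UCB) and bounded the regret of the group. They proposed that a spectral index $\epsilon_c^k$ measures the explore-exploit performance of agent $k$, and they supported this with simulations in~\cite{LSL16,LSL16b,LSL21}. They asked how this index relates to standard centralities, and whether the agents can do without global parameters. Their later algorithms still use the number $M$ of agents.

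The subsequent bounds for averaging are governed by global features of the graph. Mart\'inez-Rubio, Kanade and Rebeschini~\cite{MKR19} use accelerated gossip and a known spectral gap $1-\lambda$. In worst-case form, their bound on the regret averaged over agents is
\begin{equation}\label{eq:dducb}
O\Big(\sqrt{NT\ln(MT)/M}+N\ln M/\sqrt{1-\lambda}\Big).
\end{equation}
Barnea, Lancewicki and Mansour~\cite{BLM25} replace averaging by the forwarding of rewards and elimination messages. They bound the regret of each agent by
\begin{equation}\label{eq:coopse}
O\Big(\sqrt{NT\ln T/M}+\min\{N^2+N\sqrt{\ln T},\,N\ln T\}\Big),
\end{equation}
and they give a lower bound $\Omega(\sqrt{NT/M}+\sqrt N)$. Neither result describes the effect of location under averaging.

For estimation alone that effect is understood. The variance of noisy consensus at a node is ordered by information centrality~\cite{PSL12,SZ89}, and on lattices it depends on the dimension~\cite{BJMP12}. These results assume that everyone keeps observing. In an MAB problem, well-placed agents abandon a poor arm early, and so they cut off the data that other agents still need. Moreover, the usual confidence bounds cost a factor $\sqrt{\ln T}$, which on a planar grid is as large as the whole effect of the network. We address both difficulties and make three contributions.

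First, we give a sample-and-hold rule that converts the variance of a linear estimator into a regret bound, agent by agent, with no factor $\ln T$ or $\ln M$ (Theorem~\ref{thm:regret}). The key fact is that better-placed agents supply only a small part of the noise at any given agent (Proposition~\ref{prop:first}).

Second, for running consensus we determine the worst-case regret of this rule for every graph, agent and horizon, up to a factor that depends only on $\ln N$ (Theorem~\ref{thm:main}). This ties regret to information centrality and to the diagonal part of $\epsilon_c^k$. The same dependence on location appears for every decision rule that reads the current consensus state, even if samples are supplied for free on a prearranged schedule (Proposition~\ref{prop:lower}).

Third, we show that this dependence disappears under a second-order linear update (Theorem~\ref{thm:wave}). The resulting worst-case bound improves on~\eqref{eq:dducb} and~\eqref{eq:coopse} on every connected graph, with anonymous agents that store and broadcast $O(N)$ numbers.

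Section~\ref{sec:back} fixes the model. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:dec} treats regret. Section~\ref{sec:ill} works out examples, and Section~\ref{sec:final} discusses what remains open.

\section{Background}\label{sec:back}

This section sets up the bandit problem and the consensus protocol. We write $c,C$ for positive universal constants that may change from line to line, $\|X\|_p=(\expt|X|^p)^{1/p}$ for moments, and $\|\cdot\|$ for the Euclidean norm.

\subsection{The Cooperative MAB Problem}

There are $N\ge2$ arms and $M\ge2$ agents. The agents are the nodes of a connected undirected graph with finite degrees $d_k$. We allow $M=\infty$, in which case $1/M=0$. In round $t$, agent $k$ selects an arm $i^k(t)$, receives an independent reward, and broadcasts one message to its neighbors. A reward $r$ from arm $i$ has unknown mean $m_i\in[0,1]$ and satisfies $\expt e^{\theta(r-m_i)}\le e^{\theta^2/2}$ for all real $\theta$. This covers rewards in $[0,1]$ and Gaussian rewards of unit variance.

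Let $\Delta_i=\max_lm_l-m_i$. As in~\cite{LSL16}, every agent starts by trying every arm, and we number these rounds $1-N,\dots,0$. For $T\ge1$ the regret of agent $k$ is
\[
R^k(T)=\expt\sum_{t=1-N}^T\Delta_{i^k(t)} .
\]
Its \emph{worst-case regret} $\mc R^k(T)$ is the supremum of $R^k(T)$ over the reward distributions.

\subsection{Running Consensus and Random Walks}

Let $P$ be a symmetric stochastic matrix whose off-diagonal entries vanish outside the edges of the graph. The choice in~\cite{LSL16} is
\begin{equation}\label{eq:P}
P=\mc I-\frac{\kappa}{d_{\max}}L,\qquad \kappa\in(0,1],
\end{equation}
where $L$ is the Laplacian and $d_{\max}$ is the largest degree. Given inputs $\upsilon^k(t)$, \emph{running consensus} computes
\begin{equation}\label{eq:rc}
\mathbf x(t)=P\big(\mathbf x(t-1)+\boldsymbol\upsilon(t)\big),\qquad \mathbf x(0)=0 .
\end{equation}
Two independent random walks with transition matrix $P$, both started at $k$, are at the same node after $n$ steps with probability $\sum_j(P^n_{kj})^2=P^{2n}_{kk}$. Their expected number of meetings in steps $0,\dots,t$ is therefore
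\begin{equation}\label{eq:green}
g_k(t)=\sum_{n=0}^tP^{2n}_{kk}\le t+1 .
\end{equation}
Since $P$ is a contraction in the Euclidean norm, $P^{2n}_{kk}$ is nonincreasing in $n$. Hence $g_k(t)/(t+1)$ is nonincreasing, and in particular
\begin{equation}\label{eq:half}
g_k(t)\ge g_k(T)/2\quad\text{for }(T-1)/2\le t\le T .
\end{equation}

\section{Cooperative Estimation of Mean Rewards}\label{sec:est}

We first isolate the two properties of an estimator that our analysis uses. We then describe how the agents produce the inputs, and we bound the resulting errors.

\subsection{Regular Linear Estimators}

A \emph{linear estimator} is a protocol whose output at agent $k$ is
\[
x^k(t)=\sum_{s=1}^t\sum_jw^{k,t}_{j,s}\,\upsilon^j(s),\qquad\text{where}\quad\sum_{s=1}^t\sum_jw^{k,t}_{j,s}=t .
\]
The weights are deterministic and may be negative, and finitely many are nonzero for each $(k,t)$. The \emph{noise profile} of the estimator is
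\[
g_k(t)=1+\sum_{s,j}(w^{k,t}_{j,s})^2 .
\]
For running consensus, $w^{k,t}_{j,s}=P^{t-s+1}_{kj}$ and this agrees with~\eqref{eq:green}. We call the estimator \emph{regular} if, for all $k$ and $t$,
\begin{align}
s^2/g_k(s)&\le A\,t^2/g_k(t)\qquad(0\le s\le t),\label{eq:W1}\\
\sum_{s,j}(w^{k,t}_{j,s})^2\,g_j(s-1)^{-3/4}&\le A\,g_k(t)^{1/4}.\label{eq:W2}
\end{align}
Here $A\ge1$ is a universal constant, fixed large enough for the next two propositions. Condition~\eqref{eq:W2} limits the noise that reaches $k$ from agents whose own noise is much smaller.

\begin{proposition}[\bit{Regularity of running consensus}]\label{prop:first}
Running consensus is regular for every graph and every $P$.
\end{proposition}

\begin{proof}
The ratio $t^2/g_k(t)$ is the product of the nondecreasing functions $t^2/(t+1)$ and $(t+1)/g_k(t)$. This gives~\eqref{eq:W1}.

For~\eqref{eq:W2}, run two independent walks from $k$. Then $(w^{k,t}_{j,s})^2$ is the probability that they meet at $j$ in step $n=t-s+1$. Given $y>0$, call a meeting at $j$ in step $n\in\{1,\dots,t\}$ \emph{light} if $g_j(t-n)\le y$. The expected number of light meetings is
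\[
F(y)=\sum_{(j,s):\,g_j(s-1)\le y}(w^{k,t}_{j,s})^2 .
\]
Suppose that the first light meeting occurs at $j$ in step $n$. By the Markov property, the expected number of all meetings in steps $n,\dots,t$ is then $g_j(t-n)\le y$. Hence $F(y)\le\min\{y,g_k(t)\}$, and the left side of~\eqref{eq:W2} equals
\[
\frac34\int_0^\infty F(y)\,y^{-7/4}\,dy\le4\,g_k(t)^{1/4}.
\]
\end{proof}

Our second estimator is a discrete wave equation. Let $\Gamma_{kk}=1/2$, let $\Gamma_{kj}=1/(2d_k)$ for each neighbor $j$ of $k$, and let the other entries be zero. Put $\mu_j=\sum_k\Gamma_{kj}$ and $\Gamma^\dagger_{jk}=\Gamma_{kj}/\mu_j$. \emph{Second-order consensus} is the update
\begin{equation}\label{eq:wave}
\begin{aligned}
\mathbf y(t)&=2\Gamma\mathbf z(t-1)-\mathbf y(t-2)+\boldsymbol\upsilon(t),\\
\mathbf z(t)&=2\Gamma^\dagger\mathbf y(t-1)-\mathbf z(t-2),\qquad\quad
\mathbf x(t)=t\,\mathbf y(t)/\lceil t/2\rceil^2,
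\end{aligned}
\end{equation}
with all variables zero for $t\le0$. It takes one broadcast per round, and an agent needs only its own degree and those of its neighbors. Polynomial acceleration without a spectral gap is developed in~\cite{BBG20}. The path argument below is of the kind used for return probabilities in~\cite{LO18} and for degree-weighted walks in~\cite{DF18}.

\begin{proposition}[\bit{Regularity of second-order consensus}]\label{prop:second}
On every connected graph, \eqref{eq:wave} is a regular linear estimator, and its noise profile satisfies
\[
1+t/M\le g_k(t)\le C(1+t/M).
\]
\end{proposition}

\begin{proof}
Let $t\ge1$. The matrix $\Pi=\Gamma\Gamma^\dagger$ is symmetric, stochastic and positive semidefinite. Let $U_n$ be the Chebyshev polynomials of the second kind, so that $U_n(\cos\theta)=\sin((n+1)\theta)/\sin\theta$. Their recursion and their parity give
\[
\mathbf y(t)=\sum_{1\le s\le t,\ t-s\text{ even}}U_{t-s}(\sqrt\Pi)\,\boldsymbol\upsilon(s).
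\]
For even $n$, $U_n(\sqrt\Pi)$ is a polynomial in $\Pi$ with row sums $n+1$. These add up to $\lceil t/2\rceil^2$ over even $n<t$, so~\eqref{eq:wave} is a linear estimator.

We next bound a resolvent of $\Pi$. For a square-summable vector $\psi$, put $\phi=\Gamma^\dagger\psi$ and
\begin{align*}
\mc E&=\psi^\top(\mc I-\Pi)\psi=\|\psi\|^2-\sum_j\mu_j\phi_j^2=\sum_{a,j}\Gamma_{aj}(\psi_a-\phi_j)^2,\\
\mc E'&=\sum_a\frac1{d_a}\sum_{j\sim a}(\phi_a-\phi_j)^2 .
\end{align*}
Since $\mu_j\ge\Gamma_{jj}=1/2$, we have $\|\phi\|^2\le2\|\psi\|^2$ and $(\psi_k-\phi_k)^2\le2\mc E$. Inserting $\psi_a$ in each difference gives $\mc E'\le4\mc E$. Along any shortest path $k=a_0,a_1,\dots$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:path}
(\phi_k-\phi_{a_n})^2\le(d_{a_0}+\dots+d_{a_{n-1}})\,\mc E'.
\end{equation}
There are two cases. If every shortest path from $k$ has degree sum below $t$, then the graph is finite, and averaging over all endpoints gives $\phi_k^2\le2t\mc E'+2\|\phi\|^2/M$. Otherwise, stop a shortest path at the first node $a_n$ for which $d=d_{a_0}+\dots+d_{a_n}\ge t$. Average the inequality
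\[
\phi_k^2\le3(\phi_k-\phi_{a_l})^2+3(\phi_{a_l}-\phi_j)^2+3\phi_j^2
\]
over the $d$ pairs $(l,j)$ with $l\le n$ and $j\sim a_l$. A node is adjacent to at most three nodes of a shortest path, so~\eqref{eq:path} yields $\phi_k^2\le3t\mc E'+3\mc E'+9\|\phi\|^2/t$. In both cases,
\[
\psi_k^2\le4\mc E+2\phi_k^2\le52\Big(\frac1t+\frac1M\Big)\big(\|\psi\|^2+t^2\mc E\big).
\]
Take for $\psi$ the $k$-th column of $(\mc I+t^2(\mc I-\Pi))^{-1}$. Then $\|\psi\|^2+t^2\mc E=\psi_k$, so the $k$-th diagonal entry of this matrix is at most $52(1/t+1/M)$.

For $n<t$ and $\lambda\in[0,1]$,
\[
U_n(\sqrt\lambda)^2\le\min\Big\{t^2,\frac1{1-\lambda}\Big\}\le\frac{2t^2}{1+t^2(1-\lambda)} .
\]
Since $t/\lceil t/2\rceil^2\le4/t$, the spectral theorem gives
\begin{equation}\label{eq:slice}
\sum_j(w^{k,t}_{j,s})^2\le\frac Ct\Big(1+\frac tM\Big)\quad\text{for every }s .
\end{equation}
Summing over $s$ gives the upper bound on $g_k(t)$. The lower bound holds because at most $Mt$ weights add up to $t$. The two bounds imply~\eqref{eq:W1}. They also give $g_j(s-1)\ge\frac s{t+1}(1+t/M)$. Combining this with~\eqref{eq:slice} and $\sum_{s\le t}(\frac s{t+1})^{-3/4}\le8t$ proves~\eqref{eq:W2}.
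\end{proof}

\subsection{Cooperative Estimation Algorithm}\label{sec:alg}

Fix a regular linear estimator. Let $q=32\lceil\ln N\rceil$, and let $B\ge1$ be a universal constant to be chosen in Theorem~\ref{thm:dev}. The agents run $N+14q$ copies of the estimator.

\emph{Estimating the means.} Agent $k$ keeps a table with one entry $\upsilon_i^k(t)$ for each arm. In every round $t\ge1$ it feeds each entry to the corresponding copy. The output $x_i^k(t)$ estimates $m_it$, and the \emph{lag}
\[
\ell_i^k(t)=\max_lx_l^k(t)-x_i^k(t)
\]
estimates $\Delta_it$.

\emph{Estimating the noise.} The other $14q$ copies are fed independent standard Gaussian numbers that the agents generate themselves. Let $\hat g_k(t)$ be one plus the mean square of their outputs at agent $k$. A similar random projection is used for effective resistances in~\cite{SS11}. Define
\[
\beta_k(t)=B\sqrt{Nq\,g_k(t)},\qquad\hat\beta_k(t)=B\sqrt{Nq\,\hat g_k(t)},\qquad Y_k(t)=\beta_k(t)/\hat\beta_k(t).
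\]
The agent uses only $\hat\beta_k(t)$. The ratio $\hat g_k(t)/g_k(t)$ is a convex combination of $1$ and $X=\chi^2_{4n}/(4n)$, where $n=7q/2$. We have $\expt X^n=\prod_{l=0}^{n-1}(1+\frac l{2n})\le2^n$ and $\expt X^{-n}=\prod_{l=1}^n(1-\frac l{2n})^{-1}\le2^n$. By convexity,
\begin{equation}\label{eq:Y}
\|Y_k(t)\|_{7q}\le\sqrt2,\qquad\|1/Y_k(t)\|_{7q}\le\sqrt2 .
\end{equation}

\emph{Renewing the table.} Round $\tau$ is a \emph{slot} of arm $i$ if $\tau\equiv i\pmod N$. For every such slot define
\[
H_i^k(\tau)=\max\big\{1,\lceil\ell_i^k(\tau-1)/\hat\beta_k(\tau-1)\rceil\big\}\quad(\tau\ge1),\qquad H_i^k(i-N)=1 .
\]
The first \emph{renewal} of entry $i$ occurs in round $i-N$. At a renewal in round $\tau$, with $H=H_i^k(\tau)$, agent $k$ proceeds as follows.
\begin{enumerate}
\item With probability $H^{-1/6}$ it selects arm $i$, observes a reward $r$, and sets the entry to $H^{1/6}r$. Otherwise it sets the entry to zero.
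\item It holds this entry in rounds $\tau,\dots,\tau+NH-1$ and renews it in round $\tau+NH$.
\end{enumerate}
Renewals occur only in slots, so two arms never compete for a round.

Step (i) is importance weighting~\cite{ACFS02}, and exploration rates driven by estimated gaps appear in~\cite{SS14}. In our rule most of the slowdown comes from holding, which spreads the weight of a rare sample over many rounds. The length of a hold is fixed before its sample is drawn, so holding creates no bias.

\subsection{Analysis of the Cooperative Estimation Algorithm}

Let $Z_i^k(t)=x_i^k(t)-m_it$. Because the weights add up to $t$,
\begin{equation}\label{eq:Z}
Z_i^k(t)=\sum_{(j,\tau)}a_{j,\tau}\,e_{j,\tau},
\end{equation}
where the sum runs over the renewals of entry $i$ by all agents. Here $e_{j,\tau}$ is the new entry minus $m_i$, and $a_{j,\tau}$ is the sum of $w^{k,t}_{j,s}$ over the rounds $s\in\{1,\dots,t\}$ of the hold.

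Large errors cause long holds, and long holds cause large errors. The next lemma bounds the second effect.

\begin{lemma}[\bit{From holds to errors}]\label{lem:hold}
Fix $i,k,t$, and let $p\ge32$ and $\delta\ge0$. Give each slot $(j,\tau)$ of arm $i$ a mark $I^j(\tau)\in\{0,1\}$ that is determined before round $\tau$. Let $\tilde Z$ be the part of~\eqref{eq:Z} that comes from renewals with mark $1$. Suppose that for all agents $j$ and all slots $1\le\tau\le t$,
\[
\|I^j(\tau)H_i^j(\tau)\|_{7p/8}\le7\Big(1+\frac{\delta(\tau-1)}{\beta_j(\tau-1)}\Big).
\]
Then, with $C$ independent of $B$,
\[
\|\tilde Z\|_p\le C\sqrt{pNg_k(t)}\,\Big(1+\frac{\delta t}{\beta_k(t)}\Big)^{3/4}.
\]
\end{lemma}

\begin{proof}
Let $V$ be the sum of $a_{j,\tau}^2H_i^j(\tau)^{1/3}$ over the marked renewals. Let $h_{j,s}$ be $H^{4/3}$ for the hold of agent $j$ that covers round $s$ if that hold is marked, and zero otherwise. A hold lasts $NH$ rounds, so the Cauchy--Schwarz inequality gives
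\begin{equation}\label{eq:V}
V\le N\sum_{s,j}(w^{k,t}_{j,s})^2h_{j,s}.
\end{equation}

We first bound $\|h_{j,s}\|_r$ for $r=3p/5$. List the slots of arm $i$ up to round $s$ as $\tau_0>\tau_1>\cdots$. A hold that starts at $\tau_n$ covers $s$ only if $H_i^j(\tau_n)\ge n+1$. Therefore
\[
h_{j,s}^r\le\sum_{n\ge0}(n+1)^{-2}\big(I^j(\tau_n)H_i^j(\tau_n)\big)^{4r/3+2}.
\]
By~\eqref{eq:W1}, each bound in the hypothesis with $\tau\le s$ is at most $7\sqrt A\,(1+\delta t/\beta_j(s-1))$. This also bounds the initial value $H=1$. Since $4r/3+2\le7p/8\le3r/2$, we obtain
\[
\|h_{j,s}\|_r\le C\Big(1+\big(\delta t/\beta_j(s-1)\big)^{3/2}\Big).
\]
Apply Minkowski's inequality to~\eqref{eq:V}. Since $\beta_j$ is proportional to $\sqrt{g_j}$, condition~\eqref{eq:W2} gives
\[
\|V\|_r\le v:=CNg_k(t)\big(1+\delta t/\beta_k(t)\big)^{3/2}.
\]

Given the past, an error $e_{j,\tau}$ satisfies $\expt e^{\theta e_{j,\tau}}\le\exp(\theta^2H^{1/3})$ for all real $\theta$. Indeed, the reward contributes $\theta^2H^{1/3}/2$ to the exponent, and the coin contributes at most $\theta^2H^{1/3}/8$ by Hoeffding's lemma. The errors of one round are conditionally independent, and their coefficients and marks are determined before that round. Hence $\expt\exp(\theta\tilde Z-\theta^2V)\le1$. Following~\cite{PKL04}, we integrate over $\theta\sim\mc N(0,1/(2v))$ and find
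\[
\expt\Big[\sqrt{\tfrac v{V+v}}\,\exp\Big(\frac{\tilde Z^2}{4(V+v)}\Big)\Big]\le1 .
\]
Put $\Xi=|\tilde Z|/\sqrt{V+v}$. Since $\expt V\le v$, the Cauchy--Schwarz inequality gives $\expt e^{\Xi^2/8}\le2^{1/4}$. Thus $\|\Xi\|_{6p}\le C\sqrt p$, and by H\"older's inequality
\[
\|\tilde Z\|_p\le\|\Xi\|_{6p}\,\|V+v\|_r^{1/2}\le C\sqrt{pv}.
\]
\end{proof}

An arm with a large gap needs only a rough estimate. We therefore measure errors by
\[
D_k(t)=\frac1{\beta_k(t)}\max_i\Big(|Z_i^k(t)|-\frac{\Delta_it}4\Big)_+ .
\]
Write $u_i^k(t)=\Delta_it/\beta_k(t)$. Then the lags satisfy
\begin{equation}\label{eq:lag}
\tfrac34u_i^k(t)-2D_k(t)\le\frac{\ell_i^k(t)}{\beta_k(t)}\le\tfrac54u_i^k(t)+2D_k(t).
\end{equation}
The lower bound follows by comparing arm $i$ with a best arm. The upper bound follows from $\ell_i^k(t)=\Delta_it-Z_i^k(t)+\max_l(Z_l^k(t)-\Delta_lt)$.

\begin{theorem}[\bit{Uniform control of the estimates}]\label{thm:dev}
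There is a universal constant $B$ such that $\|D_k(t)\|_q\le1/32$ for every regular linear estimator, every MAB problem, every agent $k$ and every $t\ge0$.
\end{theorem}

\begin{proof}
We use induction on $t$, for all agents at once. At time zero, $D_k(0)=0$. Assume the claim before time $t$, and fix an arm $i$. For a slot $(j,\tau)$ with $1\le\tau\le t$, let $u,D,Y$ denote the values of $u_i^j,D_j,Y_j$ at time $\tau-1$. By~\eqref{eq:lag},
\[
H_i^j(\tau)\le1+Y\big(\tfrac54u+2D\big).
\]
Split $Z_i^k(t)=Z'+Z''$. The part $Z'$ collects the initial renewals and those with $D\le u$, and $Z''$ collects the rest.

When $D\le u$ we have $H\le1+4Yu$, and $\|1+4Yu\|_{7q/2}\le1+6u$ by~\eqref{eq:Y}. So Lemma~\ref{lem:hold} applies to $Z'$ with $p=4q$ and $\delta=\Delta_i$.

When $D>u$ we have $H\le1+4YD$. By H\"older's inequality and the induction hypothesis, $\|YD\|_{7q/8}\le\|Y\|_{7q}\|D\|_q\le1$. So Lemma~\ref{lem:hold} applies to $Z''$ with $p=q$ and $\delta=0$.

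Now let $u=u_i^k(t)$ and $\beta=\beta_k(t)$, and put $W=|Z'|/(\beta(1+u)^{3/4})$. The two applications give
\[
\|W\|_{4q}\le C/B,\qquad\|Z''/\beta\|_q\le C/B .
\]
By Young's inequality, $W(1+u)^{3/4}\le W+Wu^{3/4}\le W+7W^4+u/4$. It follows that
\[
\big\|\big(|Z_i^k(t)|/\beta-u/4\big)_+\big\|_q\le2C/B+7(C/B)^4 .
\]
Taking the maximum over the $N$ arms costs a factor of at most $N^{1/q}\le2$. Since $C$ does not depend on $B$ or $t$, a large universal $B$ closes the induction.
\end{proof}

\section{Cooperative Decision-Making}\label{sec:dec}

We now complete the policy and bound the regret of each agent. We then specialize to the two estimators.

\subsection{Cooperative Sample-and-Hold Algorithm}

Every agent runs the procedure of Section~\ref{sec:alg} with the constant $B$ of Theorem~\ref{thm:dev}. If that procedure selects no arm for agent $k$ in round $t+1$, the agent \emph{exploits}. It selects a uniformly random arm from the nonempty set
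\[
\mc A_k(t)=\{i:\ell_i^k(t)\le\hat\beta_k(t)\}
\]
and does not record the reward. We call this policy \emph{cooperative sample-and-hold}. Apart from the local weights of the estimator, an agent needs to know only $N$ and the current round.

\subsection{Regret Analysis of the Cooperative Sample-and-Hold Algorithm}

\begin{theorem}[\bit{From noise profile to regret}]\label{thm:regret}
Run cooperative sample-and-hold with a regular linear estimator. Let $a,b\ge0$, and suppose that agent $k$ has $g_k(t)\le a+bt$ for $0\le t\le T$. Then
\[
R^k(T)\le C\sum_i\Delta_i+C\sqrt{N\ln N}\,\big(\sqrt{bT}+\sqrt a\,\ln N\big).
\]
\end{theorem}

\begin{proof}
We drop the index $k$. Put $\bar\beta=B\sqrt{Nq(a+bT)}$. For a suboptimal arm $i$ put $t_i=\bar\beta/\Delta_i$, so that $u_i(t)\ge t/t_i$ for $t\le T$. Let $S(t)=D(t)+1/Y(t)$, and define the event
\[
\mc G_t=\{D(t)\le1/8,\ 1/2\le Y(t)\le2\}.
\]
Theorem~\ref{thm:dev}, inequality~\eqref{eq:Y} and Markov's inequality give
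\begin{equation}\label{eq:good}
\|S(t)\|_{32}\le2,\qquad\prob(\mc G_t^c)\le4^{-q}+2\cdot2^{-7q/2}\le N^{-2}.
\end{equation}
We split the regret into three parts.

\emph{Selections at renewals.} The expected number of such selections of arm $i$ is the expected sum of $H^{-1/6}$ over its renewals. At most $2+t_i/N$ renewals occur in rounds $t+1$ with $t<t_i$. Group the remaining times $t<T$ into blocks $yt_i\le t<2yt_i$, where $y=1,2,4,\dots$. In such a block, $S(t)\le y^{1/8}/8$ and~\eqref{eq:lag} imply
\[
H_i(t+1)\ge Y(t)\big(\tfrac34y-2D(t)\big)\ge y^{7/8}.
\]
Renewals of this kind are at least $Ny^{7/8}$ rounds apart, so they contribute at most
\[
(1+y^{1/8}t_i/N)\,y^{-7/48}\le(1+t_i/N)\,y^{-1/48}.
\]
The block has at most $1+yt_i/N$ slots, and in each of them $\prob(S(t)>y^{1/8}/8)\le Cy^{-4}$ by~\eqref{eq:good}. Summing over $y$ gives at most $C(1+t_i/N)$ selections in expectation. Over all arms, their regret is at most $C\sum_i\Delta_i+C\bar\beta$.

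\emph{Exploitation outside $\mc G_t$.} Round $1$ is a renewal with $H=1$, so we may assume $t\ge1$. By~\eqref{eq:lag}, $i\in\mc A(t)$ implies $u_i(t)\le3S(t)$. The Cauchy--Schwarz inequality and~\eqref{eq:good} give
\[
\prob\big(\mc G_t^c,\ i\in\mc A(t)\big)\le\frac CN\min\{1,(t_i/t)^2\}.
\]
The sum over $t\ge1$ is at most $Ct_i/N$. Multiplying by $\Delta_i$ and summing over the arms gives at most $C\bar\beta$.

\emph{Exploitation on $\mc G_t$.} Let $\theta=3\beta(t)/t$. On $\mc G_t$, inequality~\eqref{eq:lag} gives
\begin{equation}\label{eq:sandwich}
\{i:\Delta_i\le\theta/15\}\subseteq\mc A(t)\subseteq\{i:\Delta_i\le\theta\}.
\end{equation}
Let $\bar\Delta(\theta)$ be the average of the gaps that do not exceed $\theta$. The average gap over $\mc A(t)$ is at most $15\bar\Delta(\theta)$. To see this, raise every gap in $(\theta/15,\theta]$ to $\theta$. This multiplies each gap by at most $15$, and afterwards the arms missing from $\mc A(t)$ can only increase the average.

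The function $\bar\Delta$ is nondecreasing, and $\bar\Delta(\theta)\le\theta$. For the next display, list the gaps in increasing order. Whenever the $i$-th gap enters the average, so do at least $i$ gaps. Hence, for every $z>0$,
\[
\sum_{t\ge1}\bar\Delta(z/t)\le\sum_{i:\Delta_i>0}\frac{\Delta_i}i\cdot\frac z{\Delta_i}\le z\ln N .
\]
Finally, $3\beta(t)/t\le z_1/t+z_2/\sqrt t$ with $z_1=3B\sqrt{Nqa}$ and $z_2=3B\sqrt{Nqb}$. Therefore
\[
\sum_{t=1}^T\bar\Delta\Big(\frac{3\beta(t)}t\Big)\le\sum_{t=1}^T\Big[\bar\Delta\Big(\frac{2z_1}t\Big)+\frac{2z_2}{\sqrt t}\Big]\le2z_1\ln N+4z_2\sqrt T .
\]
Adding the three parts proves the theorem.
\end{proof}

\subsection{The Effect of Location under Running Consensus}

\begin{theorem}[\bit{Individual regret under running consensus}]\label{thm:main}
Run cooperative sample-and-hold with running consensus. For every graph, matrix $P$, agent $k$ and horizon $T$,
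\[
c\Big(N+\sqrt{Ng_k(T)}\Big)\le\mc R^k(T)\le C\Big(N+\sqrt{Ng_k(T)\ln^3N}\Big),\qquad g_k(T)=\sum_{n=0}^TP^{2n}_{kk}.
\]
In particular, on an infinite graph of bounded degree with $P$ as in~\eqref{eq:P}, $\sup_T\mc R^k(T)$ is finite if and only if the graph is transient.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:first} and Theorem~\ref{thm:regret} with $a=g_k(T)$ and $b=0$.

For the lower bound, consider the at least $T/2$ rounds $t+1$ with $(T-1)/2\le t<T$. Choose an arm whose slots make up at most half of these rounds. Give it mean $\Delta=\min\{1,\beta_k(T)/(10T)\}$, and give the other arms mean zero. By~\eqref{eq:half}, $u_i^k(t)\le1/5$ for all $i$. On $\mc G_t$, every arm therefore belongs to $\mc A_k(t)$. In a round that is not a slot of the best arm, the agent then errs with conditional probability at least $1/2$. By~\eqref{eq:good},
\[
\mc R^k(T)\ge c\Delta T\ge c\min\{T,\sqrt{Ng_k(T)}\}.
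\]
If instead $\Delta=1$, the initialization alone costs $N-1$. Since $\sqrt{Ng_k(T)}\le N+T$, the two bounds together prove the claim.

For the last statement, $P^{2n+1}_{kk}\le P^{2n}_{kk}$ by the spectral theorem. Thus $g_k(\infty)$ is within a factor of two of $\sum_nP^n_{kk}$. This sum equals $d_{\max}/\kappa$ times the effective resistance from $k$ to infinity, which is finite exactly when the graph is transient~\cite[Ch.~2]{LP16}.
\end{proof}

\begin{remark}[\bit{Explore-exploit centrality and information centrality}]\label{rem:cent}
Let $M$ be finite. Suppose, as in~\cite{LSL16}, that $P$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_M>-1$, with orthonormal eigenvectors $\varphi_l$. Then
\[
g_k(t)\le1+v_k+\frac tM,\qquad v_k=\sum_{l\ge2}\frac{\lambda_l^2}{1-\lambda_l^2}\,\varphi_l(k)^2 .
\]
The index $\epsilon_c^k$ of~\cite{LSL16} is a double sum of nonnegative terms, and $Mv_k$ is its diagonal. So $v_k\le\epsilon_c^k/M$, and Theorem~\ref{thm:regret} bounds the regret of an agent through its own index:
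\[
\mc R^k(T)\le C\Big(N+\sqrt{NT\ln N/M}+\sqrt{Nv_k\ln^3N}\Big).
\]
Since $v_k\le1/(1-\max_{l\ge2}|\lambda_l|)$, this is never of larger order than~\eqref{eq:dducb}.

Now take $P$ as in~\eqref{eq:P} with $\kappa\le1/2$, so that all $\lambda_l\ge0$. The information centrality $J_k$ is the reciprocal of the average effective resistance from $k$ to the $M$ nodes. With $L^+$ the pseudoinverse of $L$, the identity $1/J_k=L^+_{kk}+\operatorname{tr}(L^+)/M$ (see~\cite{PSL12}) gives
\[
\rho_k:=\sum_{l\ge2}\frac{\varphi_l(k)^2}{1-\lambda_l}=\frac{d_{\max}}\kappa\Big(\frac1{J_k}-\frac{\operatorname{tr}L^+}M\Big).
\]
Summing the geometric series in~\eqref{eq:green} shows that $g_k(T)-(T+1)/M\in[\rho_k/3,\rho_k]$ once $T\ge1/(1-\lambda_2)$. For such $T$, with constants that depend only on $N$,
\[
\mc R^k(T)\asymp\sqrt{T/M+\rho_k}.
\]
Location thus affects the order of the regret through information centrality alone. \oprocend
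\end{remark}

The lower bound in Theorem~\ref{thm:main} concerns our policy. We next show that the factor $\sqrt{g_k(T)}$ is already present in the information that running consensus delivers.

\begin{proposition}[\bit{Lower bounds with free exploration}]\label{prop:lower}
Let the rewards be Gaussian with unit variance. Suppose that every table entry is a single unweighted reward, obtained at no cost, and that the tables are fed to running consensus. Agent $k$ incurs regret only for one arm that it names in each of the rounds $1,\dots,T$. Its rule may be randomized and may depend on the round, the horizon and the graph.
\begin{enumerate}
\item Let each agent refresh at most one entry per round, according to any schedule fixed in advance, and let $g_k(T)\ge4N$. Every rule that reads only the latest vector $(x_i^k(t))_i$ has worst-case regret at least $\sqrt{Ng_k(T)}/192$.
\item Let every entry be refreshed in every round, and let $P$ be positive semidefinite. Every rule that reads the whole history of that vector has worst-case regret at least $\frac1{16}\sqrt{(g_k(T)-1)/(1+\ln T)}$.
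\end{enumerate}
\end{proposition}

\begin{proof}
Let problem $i$ have mean $\Delta$ at arm $i$ and mean zero elsewhere, and let problem $0$ have all means zero. Call arm $i$ \emph{hidden} in a round if the data read by the rule have laws within total variation $1/4$ under problems $i$ and $0$. By Pinsker's inequality, this holds if the data are a function of a standard Gaussian vector and the two problems differ by a shift of norm at most $1/2$. If $n\ge2$ arms are hidden, their error probabilities satisfy
\begin{equation}\label{eq:test}
\sum_{i\text{ hidden}}\prob_i(\text{arm $i$ is not named})\ge\tfrac34n-1\ge\tfrac n4 .
\end{equation}

For the first statement, fix $t$ with $(T-1)/2\le t<T$. The variables $x_i^k(t)$ are independent Gaussians, and their variances $\sigma_i^2$ do not depend on the means. Each $\sigma_i^2$ is the sum, over the samples of arm $i$, of the squared total weight of the sample. For $b=1,\dots,\lfloor t/N\rfloor$ let
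\[
W_{j,b}=\sum_{n=(b-1)N+1}^{bN}P^n_{kj}
\]
be the weight of a block of $N$ rounds at agent $j$. At least half of the pairs of exponents in a block have an even sum, so $\sum_jW_{j,b}^2\ge\frac12N^2P_{kk}^{2bN}$. Using monotonicity and~\eqref{eq:half},
\[
\sum_{j,b}W_{j,b}^2\ge\frac N2\sum_{n=N}^tP_{kk}^{2n}\ge\frac N2\big(g_k(t)-N\big)\ge\frac{Ng_k(T)}8 .
\]
Let $\mc S$ be any set of at least $N/2$ arms. Cut their holds at the block boundaries. The weights are nonnegative, so this cannot increase the sum of squares. For each $(j,b)$ there are at most $2N$ pieces, of total weight $|\mc S|W_{j,b}$. Hence
\[
\frac1{|\mc S|}\sum_{i\in\mc S}\sigma_i^2\ge\frac{|\mc S|}{2N}\sum_{j,b}W_{j,b}^2\ge\frac{Ng_k(T)}{32}.
\]
It follows that more than $N/2$ arms have $\sigma_i^2\ge Ng_k(T)/32$. These arms are hidden when $\Delta=\sqrt{Ng_k(T)}/(12T)$, and this $\Delta$ is at most one. By~\eqref{eq:test}, the error probability averaged over the $N$ problems is at least $1/8$ in each of at least $T/2$ rounds. Some problem therefore has regret at least $\Delta T/16$.

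For the second statement, fix $1\le n\le T$ and put $p=P^{2n}_{kk}$. Let $\phi$ be the $k$-th column of $P^{2n-1}/p$, and define
\[
\mathbf f(s)=\phi+(s-1)(\mc I-P)\phi,\qquad1\le s\le n .
\]
With input $\mathbf f$, running consensus has output $sP\phi$ at time $s$, whose $k$-th entry is $s$. Agent $k$ therefore sees the same history whether the inputs of arm $i$ are shifted by $\Delta$ at every agent or by $\Delta\mathbf f$. For $\lambda\in[0,1]$ we have $\lambda^{4n-2}\le\lambda^{2n}$ and $(1-\lambda)\lambda^{n-1}\le1/n$. These give $\|\phi\|^2\le1/p$ and $\|(\mc I-P)\phi\|^2\le1/(n^2p)$, so $\sum_s\|\mathbf f(s)\|^2\le4n/p$.

With $\Delta=\frac14\sqrt{p/n}$, all arms are hidden in the first $n$ rounds. By~\eqref{eq:test}, some problem has regret at least $\sqrt{np}/16$. It remains to choose $n$, using $g_k(T)-1\le(1+\ln T)\max_{1\le n\le T}nP^{2n}_{kk}$.
\end{proof}

\subsection{Removing the Effect of Location}

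\begin{theorem}[\bit{Individual regret under second-order consensus}]\label{thm:wave}
Run cooperative sample-and-hold with the update~\eqref{eq:wave}. On every connected graph, for every agent $k$ and every horizon $T$,
\[
\mc R^k(T)\le C\Big(N+\sqrt{NT\ln N/M}\Big).
\]
In particular, $\mc R^k(T)\le CN$ on every infinite connected graph with finite degrees.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:second}, Theorem~\ref{thm:regret} applies with $a=C$ and $b=C/M$. The claim follows because $\sqrt{N\ln^3N}\le CN$.
\end{proof}

For fixed $N$, this bound has the same order as the lower bound of~\cite{BLM25}, which allows arbitrary messages.

\section{Illustrations}\label{sec:ill}

We evaluate the results on some standard networks. Throughout this section $N$ is fixed, and $P$ is given by~\eqref{eq:P} with $\kappa=1/2$. We use classical estimates of return probabilities and resistances~\cite{LP16}.

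\begin{example}[\bit{Regret on Grids}]
On $\mathbb Z^d$ we have $P^{2n}_{kk}\asymp n^{-d/2}$. By Theorem~\ref{thm:main}, the worst-case regret under running consensus has order $T^{1/4}$ for $d=1$, order $\sqrt{\ln T}$ for $d=2$, and order one for $d\ge3$.

On a torus with $M$ nodes, $\rho_k$ has order $M$, $\ln M$ and $1$ in dimensions one, two and three. The table lists the order of the term that the network adds to the regret bound of an agent.
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
 & cycle & 2D torus & 3D torus\\
\hline
accelerated gossip, bound~\eqref{eq:dducb} & $M\ln M$ & $M^{1/2}\ln M$ & $M^{1/3}\ln M$\\
running consensus, Theorem~\ref{thm:main} & $M^{1/2}$ & $(\ln M)^{1/2}$ & $1$\\
second-order consensus, Theorem~\ref{thm:wave} & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
In dimension three the spectral gap tends to zero as $M$ grows, yet plain averaging keeps every agent within a constant factor of the centralized rate.
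\end{example}

\begin{example}[\bit{Regret along a Tail}]
Attach a finite path to one node of $\mathbb Z^3$. The agent $j$ steps along the path has effective resistance of order $1+j$ to infinity. Under running consensus its regret, maximized over problems and horizons, therefore has order $\sqrt{1+j}$. Every agent of the lattice has regret of order one, however long the path is. Under second-order consensus all agents have regret of order one.
\end{example}

\section{Final Remarks}\label{sec:final}

We showed that a group can explore in such a way that the regret of each agent is controlled by the noise of its own linear estimate. Under running consensus, this noise counts the meetings of two random walks. This gives, for worst-case regret, a rigorous link of the kind sought in~\cite{LSL16} between explore-exploit performance and a standard centrality. Under second-order consensus the noise is of the same order at every agent of every connected graph.

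The results have limits. They concern a new sampling rule, and they do not rank the agents of cooperative UCB. They determine orders of magnitude, and we did not optimize the constants. They do not give logarithmic regret on a fixed problem, which the algorithms of~\cite{LSL16,MKR19,BLM25} do. Proposition~\ref{prop:lower} does not cover adaptive schedules, through which agents might signal to one another. It would be useful to obtain logarithmic regret together with the present bounds, and to remove the factors $\ln N$ and the cost $N$ of initialization.

\begin{thebibliography}{99}

\bibitem{ACF02} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

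\bibitem{BJMP12} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. \emph{IEEE Transactions on Automatic Control}, 57(9):2235--2249, 2012.

\bibitem{BLM25} I.~Barnea, T.~Lancewicki, and Y.~Mansour. Individual regret in cooperative stochastic multi-armed bandits. In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2411.06501.

\bibitem{BBG20} R.~Berthier, F.~Bach, and P.~Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. \emph{SIAM Journal on Mathematics of Data Science}, 2(1):24--47, 2020.

\bibitem{BMM08} P.~Braca, S.~Marano, and V.~Matta. Enforcing consensus while monitoring the environment in wireless sensor networks. \emph{IEEE Transactions on Signal Processing}, 56(7):3375--3380, 2008.

\bibitem{DF18} R.~David and U.~Feige. Random walks with the minimum degree local rule have $O(n^2)$ cover time. \emph{SIAM Journal on Computing}, 47(3), 2018.

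\bibitem{PKL04} V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32(3):1902--1933, 2004.

\bibitem{LR85} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem{LSL16} P.~Landgren, V.~Srivastava, and N.~E. Leonard. On distributed cooperative decision-making in multiarmed bandits. In \emph{European Control Conference}, 2016. Corrected version: arXiv:1512.06888.

\bibitem{LSL16b} P.~Landgren, V.~Srivastava, and N.~E. Leonard. Distributed cooperative decision-making in multiarmed bandits: Frequentist and Bayesian algorithms. In \emph{IEEE Conference on Decision and Control}, 2016. arXiv:1606.00911.

\bibitem{LSL21} P.~Landgren, V.~Srivastava, and N.~E. Leonard. Distributed cooperative decision making in multi-agent multi-armed bandits. \emph{Automatica}, 125:109445, 2021.

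\bibitem{LO18} R.~Lyons and S.~Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. \emph{International Mathematics Research Notices}, 2018(24), 2018.

\bibitem{LP16} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MKR19} D.~Mart\'inez-Rubio, V.~Kanade, and P.~Rebeschini. Decentralized cooperative stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1810.04468.

\bibitem{PSL12} I.~Poulakakis, L.~Scardovi, and N.~E. Leonard. Node classification in networks of stochastic evidence accumulators. arXiv:1210.4235, 2012.

\bibitem{SS14} Y.~Seldin and A.~Slivkins. One practical algorithm for both stochastic and adversarial bandits. In \emph{International Conference on Machine Learning}, 2014.

\bibitem{SS11} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 40(6):1913--1926, 2011.

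\bibitem{SZ89} K.~Stephenson and M.~Zelen. Rethinking centrality: Methods and examples. \emph{Social Networks}, 11(1):1--37, 1989.

\end{thebibliography}

\end{document}
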